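# The Approximability of Directed Aversion k-Clustering via Subtree Hitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aversion $k$-clustering, studied by Gupta, Guruganesh and Schmidt, charges each of $n$ points its distance to its furthest cluster-mate. In metric spaces it has a constant-factor approximation. We ask what happens when aversion need not be mutual, that is, when distances obey the triangle inequality but are not symmetric.

We give a deterministic polynomial-time algorithm with ratio $\exp((2+o(1))\sqrt{\ln n\ln\ln n})$. We show that this is optimal up to the constant in the exponent, assuming that for some $\delta>0$, 3SAT instances of size $s$ cannot be solved in time $2^{O(s^\delta)}$. Assuming only $\mathrm P\ne\mathrm{NP}$, we exclude every polylogarithmic ratio. The lower bounds persist if $k+k^{1-\gamma}$ clusters are allowed for a fixed $\gamma>0$, whereas $(1+\varepsilon)k$ clusters suffice for ratio $O(1/\varepsilon)$.

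**1998 ACM Subject Classification** F.2.2 Nonnumerical Algorithms and Problems

**Keywords and phrases** Approximation algorithms, hardness of approximation, clustering, asymmetric distances, set cover

## 1 Introduction

We are given $n$ clients, an integer $k$, and distances $D(j,j')$ that satisfy the triangle inequality but need not be symmetric. The clients are to be divided into at most $k$ clusters. Client $j$ pays the largest value of $D(j,j')$ over the members $j'$ of its cluster, and the total payment is to be minimized. This is the *directed aversion $k$-clustering problem*.

For symmetric $D$, Gupta, Guruganesh and Schmidt [10] gave a $(216+\varepsilon)$-approximation. The objective comes from game abstraction [12], where $D(j,j')$ measures the harm done to state $j$ by merging it with state $j'$. Such harm need not be reciprocal. For example, if states have payoff vectors $u_j$ and only shortfalls count, the natural distance is $D(j,j')=\max_a (u_j(a)-u_{j'}(a))^+$. It obeys the triangle inequality and is in general asymmetric.

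Other familiar pairwise objectives do not notice direction. Min-sum clustering depends only on $D(j,j')+D(j',j)$, and objectives built from cluster diameters depend only on $\max\{D(j,j'),D(j',j)\}$. Aversion is different because each client takes its own maximum. Put $n-1$ clients at a location $a$ and one at $b$, with $D(a,b)=0$ and $D(b,a)=1$. As a single cluster they pay $1$, but after either symmetrization they pay $n$.

We know of no earlier work on the directed problem. One might expect it to behave like asymmetric $k$-center, whose threshold is $\Theta(\log^* n)$ [6, 19], or like asymmetric $k$-median, which has no finite approximation ratio unless $\mathrm P=\mathrm{NP}$ [1]. Instead, its threshold is governed by the function
$$L(n):=\exp\big(\sqrt{\ln n\,\ln\ln n}\big).$$

▶ **Theorem 1.** *Directed aversion $k$-clustering has a deterministic polynomial-time $L(n)^{2+o(1)}$-approximation algorithm that uses at most $k$ clusters.*

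▶ **Theorem 2.** *Fix $\gamma\in(0,1]$. Consider deterministic polynomial-time algorithms that output at most $k+k^{1-\gamma}$ clusters and are compared with the optimum for $k$ clusters.*

1. *Suppose that for some $\delta>0$, 3SAT instances of size $s$ cannot be decided in deterministic time $2^{O(s^\delta)}$. Then there is $c=c(\delta,\gamma)>0$ such that no such algorithm has ratio $L(n)^c$, and none has ratio $k^c$.*
2. *If NP is not contained in quasi-polynomial time, none has ratio $\exp((\ln n)^{1/2-\varepsilon})$ for a fixed $\varepsilon>0$.*
3. *If $\mathrm P\neq\mathrm{NP}$, none has ratio $(\ln n)^{O(1)}$.*

The assumption in part 1 says that NP is not contained in subexponential time. We do not need the Exponential Time Hypothesis. Under this assumption, the best polynomial-time ratio is $\exp(\Theta(\sqrt{\log n\log\log n}))$.

A constant fraction of additional clusters removes the difficulty, by a standard filtering argument.

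▶ **Theorem 3.** *Given $\varepsilon>0$, one can find in polynomial time a clustering with fewer than $(1+\varepsilon)k$ clusters whose cost is at most $4(1+1/\varepsilon)$ times the optimum for $k$ clusters. Taking $\varepsilon=1/k$ gives a $4(k+1)$-approximation with at most $k$ clusters.*

### 1.1 Our Techniques

As in [10], we describe a cluster by a center and a radius. However, the corresponding linear program has integrality gap $L(n)^{\Omega(1)}$ in the directed setting (Proposition 14), so the constant-factor rounding of [10] has no analogue for it.

We pass to a different intermediate problem. In *subtree hitting*, we are given a rooted tree and a family of its subtrees, called *demands*, each with a penalty. We choose at most $k$ nodes and pay for every demand that contains none of them. The *top* of a demand is its node nearest to the root.

▶ **Theorem 4.** *On trees of height $H$ in which every node is the top of at most $n$ demands, subtree hitting has a deterministic $(3+2\ln n)^H$-approximation algorithm. Its running time is polynomial in the input size, with an exponent independent of $H$.*

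The obstacle is that two decisions interact: how to divide the budget of $k$ nodes among the branches, and which demands to hit. We separate them with an exchange argument. Suppose that two solutions spend the same amount below a node $p$ but divide it differently among the children of $p$. Taking the smaller of the two in each child saves at least one node, which can be placed at $p$. That node hits every demand entering the subtree from above. Hence we may fix the division first and repair it afterwards with one set cover computation. Each level loses a factor $O(\log n)$.

The lower bound shows that such losses really multiply. We build an instance in which a cluster can cheaply take in distant clients, but only after evicting a much larger group of its own. Rehousing that group is a set cover problem, and each set used triggers another eviction. With $h$ levels, the optimum is within a factor two of a known multiple of $\tau^h$, where $\tau$ is the set cover optimum.

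**Related work.** The closest work is [10]. From it we take the use of facilities with radii, and the idea of combining two solutions subtree by subtree to save a facility. The same per-client loss appears in work on fair non-centroid clustering [4].

Our algorithm uses tree embeddings [5, 9] and greedy set cover [7]. Dynamic programming on such trees was used for min-sum clustering in [2, 3], and Mendel and Naor [15] developed embeddings for non-linear clustering objectives. These works concern symmetric distances. Here only the symmetrized distance is embedded, and the directions are recorded in the demands. Balancing a logarithmic loss per level against the number of levels is familiar, for instance from the embedding of edit distance [18]. Theorem 3 is an application of the filtering method of Lin and Vitter [13].

Layered and recursive covering constructions underlie the lower bounds for asymmetric $k$-center [6] and group Steiner tree [11]. We need set cover instances whose gap is large in terms of the number of sets, a regime studied by Nelson [17]. We obtain them from the PCP of Moshkovitz and Raz [16] by a reduction in the style of Lund and Yannakakis [14].

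## 2 Preliminaries

Let $C$ be a set of $n\geq 3$ clients. A *quasi-metric* is a map $D:C\times C\to\mathbb Q_{\ge0}$ with $D(j,j)=0$ and $D(j,j'')\le D(j,j')+D(j',j'')$. Its symmetrization is
$$d(j,j'):=\max\{D(j,j'),D(j',j)\}.$$
Clients with $d(j,j')=0$ share a *location*, and $d$ is a metric on the locations. Shared locations are only a convenience: adding a tiny constant to all distances between distinct clients preserves the triangle inequality and changes costs arbitrarily little.

For a partition $\mathcal C$ of $C$, let $\mathcal C(j)$ be the cluster of $j$, and put
$$\operatorname{pay}(j):=\max_{j'\in\mathcal C(j)}D(j,j'),\qquad c_a(\mathcal C):=\sum_{j\in C}\operatorname{pay}(j).$$
We write $\mathit{opt}$ for the least cost of a partition into at most $k$ clusters.

In each cluster, choose a client of least payment and call it the *leader*. Its payment is the *radius* of the cluster.

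▶ **Claim 1.** If $j$ lies in a cluster with leader $c$ and radius $r$, then $D(c,j)\le r\le\operatorname{pay}(j)$ and $d(j,c)\le \operatorname{pay}(j)$.

**Proof.** The first two inequalities restate the definitions. The third follows from them and $D(j,c)\le\operatorname{pay}(j)$. ◀

▶ **Claim 2.** Any clustering can be changed into one that splits no location, without increasing its cost or its number of clusters.

**Proof.** Move all clients of a split location to the cluster in which one of them pays least. No cluster gains a new location, so no payment increases. Repeat for the other locations. ◀

For a node $v$ of a rooted tree, $T_v$ consists of $v$ and its descendants, and $\operatorname{ch}(v)$ is the set of its children. An *antichain* is a set of nodes none of which is a proper ancestor of another. A demand is a nonempty connected set of nodes, so with any node it contains the whole path from that node to its top. Penalties are nonnegative, and $\operatorname{pen}(X)$ is the total penalty of the demands missed by $X$.

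## 3 Solving directed aversion k-clustering via subtree hitting

We use the following result [5, 9]. Given a metric $d$ on at most $n$ points, one can compute in deterministic polynomial time a distribution over polynomially many ultrametrics $\rho\ge d$ such that $\mathbb E\,\rho(j,j')\le\kappa\, d(j,j')$ for all pairs, where $1\le\kappa=O(\log n)$. We apply it to the locations.

We have $\mathit{opt}=0$ exactly when there are at most $k$ locations, and that case is trivial. So assume $\mathit{opt}>0$. Fix an optimal clustering, and let $c(j)$ and $r(j)$ be the leader and the radius of the cluster of $j$. By Claim 1, some $\rho$ in the support satisfies
$$\sum_j\rho(j,c(j))\le\kappa\cdot \mathit{opt}.\tag{1}$$
The largest payment in the optimum is an input distance and lies in $[\mathit{opt}/n,\mathit{opt}]$. Hence one of the numbers $G=2^iD(j,j')>0$, with $0\le i\le\lceil\log_2n\rceil$, satisfies
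$$\mathit{opt}\le G\le 2\,\mathit{opt}.\tag{2}$$
The algorithm tries all pairs $(\rho,G)$ and returns the best clustering found. We analyze a pair satisfying (1) and (2).

**The tree.** Let $M:=\lceil L(n)\rceil$ and $H:=1+\lceil\log_M(\kappa n)\rceil$. Define
$$\lambda_\ell:=M^\ell G/n\quad(0\le \ell<H),\qquad \lambda_H:=\max\Big\{\lambda_{H-1},\ \max_{j,j'}\rho(j,j')\Big\}.$$
The nodes at level $\ell$ are the classes of the equivalence relation $\rho(j,j')\le\lambda_\ell$. A class occurring at several levels gives one node at each. The parent of a node is the class containing it at the next level. This is a tree of height $H$.

**The demands.** A node $u$ at level $\ell$ *reaches* a client $j$ if $D(c,j)\le\lambda_\ell$ for some $c\in u$. If $u$ reaches $j$, so does its parent. For a client $j$ and a level $\ell$, let $v$ be the level-$\ell$ node containing $j$, and put
$$Q(j,\ell):=\{u\in T_v: u\text{ reaches }j\}.$$
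This is a connected set with top $v$, and $Q(j,\ell)\subseteq Q(j,\ell+1)$. Each node is the top of at most $n$ of these demands.

For $\ell<H$, give $Q(j,\ell)$ the penalty $\lambda_{\ell+1}-\lambda_\ell$. Give $Q(j,H)$ the penalty $\Pi:=3\beta M\kappa G$, where $\beta:=(3+2\ln n)^H$.

If $X$ hits every $Q(j,H)$, let $\ell_j$ be the least $\ell$ such that $X$ hits $Q(j,\ell)$. The penalties telescope:
$$\operatorname{pen}(X)=\sum_j(\lambda_{\ell_j}-\lambda_0).\tag{3}$$

▶ **Lemma 5.** *From a set $X$ of nodes with $\operatorname{pen}(X)<\Pi$, one can construct a clustering with at most $|X|$ clusters and cost at most $2\operatorname{pen}(X)+2G$.*

**Proof.** The set $X$ hits every $Q(j,H)$. Assign each client $j$ to a node of $X\cap Q(j,\ell_j)$, and let the clients assigned to one node form a cluster.

Suppose that $j$ and $j'$ are assigned to $u$. The level of $u$ is at most $\ell_j$ and $u$ reaches $j'$, so $D(c,j')\le\lambda_{\ell_j}$ for some $c\in u$. The clients $j$ and $c$ lie in the same node at level $\ell_j$, so $D(j,c)\le\rho(j,c)\le\lambda_{\ell_j}$. Thus $\operatorname{pay}(j)\le2\lambda_{\ell_j}$. Now sum over $j$, using (3) and $n\lambda_0=G$. ◀

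▶ **Lemma 6.** *Some set $X$ of at most $k$ nodes has $\operatorname{pen}(X)\le2M\kappa\cdot\mathit{opt}$.*

**Proof.** For each optimal cluster, with leader $c$ and radius $r$, take the least $\ell$ with $\lambda_\ell\ge r$, and put the level-$\ell$ node containing $c$ into $X$. This node reaches the whole cluster.

For a client $j$, let $z_j:=\max\{r(j),\rho(j,c(j))\}$. By (1) and (2), $z_j\le\kappa G\le\lambda_{H-1}$. If $\ell$ is least with $\lambda_\ell\ge z_j$, then the node chosen for the cluster of $j$ lies in $Q(j,\ell)$. Therefore $\lambda_{\ell_j}\le\lambda_\ell\le\lambda_0+Mz_j$. By (3), (1) and Claim 1,
$$\operatorname{pen}(X)\le M\sum_jz_j\le M(1+\kappa)\,\mathit{opt}\le 2M\kappa\cdot\mathit{opt}.\qquad ◀$$

**Proof of Theorem 1, given Theorem 4.** By Lemma 6, Theorem 4 finds at most $k$ nodes with penalty at most $2\beta M\kappa\cdot\mathit{opt}<\Pi$. Lemma 5 turns them into a clustering of cost at most $(4\beta M\kappa+4)\,\mathit{opt}$. Since $H=(1+o(1))\sqrt{\ln n/\ln\ln n}$, both $\beta$ and $M\kappa$ are $L(n)^{1+o(1)}$. ◀

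### 3.1 Approximating the subtree hitting problem

We now prove Theorem 4. We may assume that $k$ is at most the number of nodes.

For a set $X$ of nodes, write $X_p:=X\cap T_p$. Let $\operatorname{pen}_p(X)$ be the total penalty of the missed demands whose top lies in $T_p$. It depends only on $X_p$. The part of it due to demands with top strictly below $p$ is
$$\operatorname{low}_p(X):=\sum_{u\in\operatorname{ch}(p)}\operatorname{pen}_u(X).$$
If $p\in X$, then $\operatorname{pen}_p(X)=\operatorname{low}_p(X)$. Also, every antichain $A\subseteq T_v$ satisfies
$$\sum_{p\in A}\operatorname{low}_p(X)\le\operatorname{low}_v(X),\tag{4}$$
because the demands counted on the left are distinct and have tops strictly below $v$.

Working upwards, we compute for each node $v$ and each $0\le t\le k$ a set $\operatorname{Sol}(v,t)\subseteq T_v$ of at most $t$ nodes such that
$$\operatorname{pen}_v(\operatorname{Sol}(v,t))\le(3+2\ln n)^{\operatorname{height}(T_v)}\operatorname{pen}_v(Y)\quad\text{for all }Y\subseteq T_v\text{ with }|Y|\le t.\tag{5}$$
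At a leaf, take $\emptyset$ if $t=0$ and $\{v\}$ otherwise.

Now fix an internal node $v$ and a budget $t$. All entries at proper descendants of $v$ are $\alpha$-approximate, where $\alpha:=(3+2\ln n)^{\operatorname{height}(T_v)-1}$. We compute $\operatorname{Sol}(v,t)$ in four steps.

**Step 1: divide the budget.** Choose $X=\bigcup_{u\in\operatorname{ch}(v)}\operatorname{Sol}(u,t_u)$ with $\sum_ut_u\le t$ so as to minimize $\operatorname{low}_v(X)$. Set $b_v:=t$, and set $b_p:=|X_p|$ for all $p\in T_v\setminus\{v\}$.

**Step 2: price each node.** For each $p\in T_v$ with $b_p\ge1$, consider the sets of size at most $b_p$ that consist of $p$ and, for each child $u$ of $p$, one of
$$X_u,\ \operatorname{Sol}(u,0),\ \operatorname{Sol}(u,1),\ \dots,\ \operatorname{Sol}(u,k).$$
The set $\{p\}$ is among them. Let $Z(p)$ be one that minimizes $\operatorname{pen}_p$, and let $w_p:=\operatorname{pen}_p(Z(p))$.

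**Step 3: cover.** Form a weighted set cover instance whose elements are the demands with top $v$. Each $p$ with $b_p\ge1$ gives a set of weight $w_p$, consisting of the demands that contain $p$. Each demand also gives a singleton set whose weight is its penalty. Run the greedy algorithm, which has ratio at most $1+\ln n$ [7]. Let $\omega$ be the weight of its cover.

**Step 4: repair.** Let $P$ consist of the nodes used by the cover that have no proper ancestor used by it. Obtain $\operatorname{Sol}(v,t)$ from $X$ by replacing $X_p$ with $Z(p)$ for every $p\in P$.

In Steps 1 and 2, sizes and penalties are additive over the children, and sizes are integers bounded by $k$. The usual knapsack dynamic program therefore solves both steps exactly, and the whole table takes polynomial time.

▶ **Lemma 7.** *We have $|\operatorname{Sol}(v,t)|\le t$ and $\operatorname{pen}_v(\operatorname{Sol}(v,t))\le\operatorname{low}_v(X)+\omega$.*

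**Proof.** If $v\in P$, the output is $Z(v)$ and both claims are immediate. Suppose $v\notin P$. The subtrees $T_p$ for $p\in P$ are disjoint, and $|Z(p)|\le|X_p|$, so the output has at most $|X|\le t$ nodes. There are three kinds of demands.

*The top lies in $T_p$ for some $p\in P$.* These demands contribute $\sum_{p\in P}w_p$.

*The top is $v$.* If the demand contains a node used by the cover, it contains the path from that node to $v$. It therefore contains a node of $P$ and is hit. Otherwise the cover has paid for its singleton.

*The top is any other node $z$.* Suppose that $X$ hits the demand at $x$. If $x$ is not in a replaced subtree, it remains in the output. If $x\in T_p$ with $p\in P$, then $z\notin T_p$, so $p$ lies on the path from $x$ to $z$, and $p$ hits the demand. Thus every demand of this kind missed by the output was already missed by $X$.

The first two kinds contribute at most $\omega$ together, and the third contributes at most $\operatorname{low}_v(X)$. ◀

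The next lemma is the exchange argument. It provides a cheap cover even when Step 1 divides the budget quite differently from the optimum.

▶ **Lemma 8.** *Let $Y\subseteq T_v$ and $|Y|\le t$. There is an antichain $A\subseteq T_v$ with $Y\subseteq\bigcup_{p\in A}T_p$ such that every $p\in A$ has $b_p\ge1$ and*
$$w_p\le\operatorname{low}_p(X)+\alpha\operatorname{low}_p(Y).$$

**Proof.** We explore the tree from $v$, maintaining that every visited node $p$ has $|Y_p|\le b_p$. This holds at $v$. If $Y_p=\emptyset$, we stop at $p$. Otherwise $b_p\ge1$, and we consider
$$\mu:=\sum_{u\in\operatorname{ch}(p)}\min\{|X_u|,|Y_u|\}\le|Y_p|.$$

*Case $\mu=|Y_p|$.* Then $p\notin Y$, and every child $u$ has $|Y_u|\le|X_u|=b_u$. We visit all children.

*Case $\mu<|Y_p|$.* We put $p$ into $A$ and stop at $p$. For each child $u$, select $X_u$ if $|X_u|<|Y_u|$, and select $\operatorname{Sol}(u,|Y_u|)$ otherwise. Together with $p$, the selected sets have at most $\mu+1\le b_p$ nodes, so they form a candidate in Step 2. Child $u$ contributes at most $\operatorname{pen}_u(X)+\alpha\operatorname{pen}_u(Y)$ to its penalty. Summing over the children bounds $w_p$.

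The exploration never continues below a node of $A$ or of $Y$. So $A$ is an antichain, and every node of $Y$ lies in $T_p$ for some $p\in A$. ◀

**Proof of Theorem 4.** Fix $Y\subseteq T_v$ with $|Y|\le t$. The choice $t_u=|Y_u|$ is available in Step 1, so
$$\operatorname{low}_v(X)\le\alpha\operatorname{low}_v(Y).$$
Take $A$ from Lemma 8. A demand with top $v$ that is hit by $Y$ contains a node of $A$. Hence the sets given by $A$, together with the singletons of the demands with top $v$ missed by $Y$, form a cover in Step 3. By (4), its weight is at most
$$\operatorname{low}_v(X)+\alpha\operatorname{low}_v(Y)+\big(\operatorname{pen}_v(Y)-\operatorname{low}_v(Y)\big)\le2\alpha\operatorname{pen}_v(Y).$$
Lemma 7 now gives
$$\operatorname{pen}_v(\operatorname{Sol}(v,t))\le\big(1+2(1+\ln n)\big)\,\alpha\operatorname{pen}_v(Y),$$
which is (5). The algorithm returns the entry at the root with budget $k$. ◀

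### 3.2 Improving the factor with additional clusters

A *facility* is a pair $i=(c,r)$, where $c\in C$ and $r$ is one of the distances $D(c,\cdot)$. Client $j$ may use the facilities in $F_j:=\{(c,r):D(c,j)\le r\}$, at price $p_{ij}:=D(j,c)+r$. Consider the following directed counterpart of the relaxation in [10]:
$$\min\sum_j\sum_{i\in F_j}p_{ij}x_{ij}\quad\text{s.t.}\quad\sum_{i\in F_j}x_{ij}=1\ \ \forall j,\qquad 0\le x_{ij}\le y_i\ \ \forall j,\ i\in F_j,\qquad\sum_iy_i\le k.\tag{LP}$$
Open the leader of each optimal cluster with its radius. By Claim 1, this shows that (LP) has value at most $2\,\mathit{opt}$.

**Proof of Theorem 3.** Take an optimal solution of (LP), and put
$$\theta_j:=(1+1/\varepsilon)\sum_{i\in F_j}p_{ij}x_{ij},\qquad N_j:=\{i\in F_j:p_{ij}\le\theta_j\}.$$
Markov's inequality gives $y(N_j)>1/(1+\varepsilon)$. Scan the clients by nondecreasing $\theta_j$, and select $j$ if $N_j$ is disjoint from the sets of all clients selected earlier. Fewer than $(1+\varepsilon)k$ clients are selected.

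Assign every client $j$ to a selected client $j^*$ with $\theta_{j^*}\le\theta_j$ and $N_j\cap N_{j^*}\ne\emptyset$. A common facility $(c,r)$ gives
$$D(j,j^*)\le D(j,c)+r\le\theta_j,\qquad D(j^*,j)\le D(j^*,c)+r\le\theta_{j^*}.$$
If $j'$ is also assigned to $j^*$, then $D(j,j')\le\theta_j+\theta_{j^*}\le2\theta_j$. The total cost is at most $2\sum_j\theta_j\le4(1+1/\varepsilon)\,\mathit{opt}$. ◀

## 4 Hardness via powers of set cover

Let $S_1,\dots,S_m$, with $m\ge2$, cover a universe $U$ of size $N\ge1$. Let $\tau$ be the least number of these sets that cover $U$. Fix an integer $h\ge1$, put $W:=2(N+1)m^h$, and fix an integer $\Lambda\ge Wm^h$.

Take the complete $m$-ary tree of depth $h$. Its nodes are the words of length at most $h$ over $\{1,\dots,m\}$, and $vi$ denotes the $i$-th child of $v$. We create two kinds of locations.

- Each non-root node $v$, of depth $t$, has an *anchor* $a_v$. It holds $\Lambda^{2t-1}$ clients if $t<h$, and $W\Lambda^{2h-1}$ clients if $t=h$.
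- Each non-leaf node $v$, of depth $t$, has a *guest* $g_{v,e}$ for every $e\in U$. It holds $\Lambda^{2t}$ clients.

We call $v$ the *home* of these locations. A location *lies in* a subtree if its home does. There are at most $W$ locations and at most $\Lambda^{2h+1}$ clients. Let $k\le 2m^h$ be the number of anchors.

For distinct locations $x$ and $z$, let $v$ be the lowest common ancestor of their homes, and let $t$ be its depth. Call $(x,z)$ a *shortcut* if $z=g_{v,e}$ and $x$ lies in $T_{vi}$ for some $i$ with $e\in S_i$. Define
$$D(x,z):=\begin{cases}\Lambda^{-2t-1}&\text{if }(x,z)\text{ is a shortcut},\\ \Lambda^{-2t}&\text{otherwise.}\end{cases}$$
It follows that for any node $v$ of depth $t$,
$$D(x,z)\ge\Lambda^{-2t+1}\quad\text{whenever $x$ lies in $T_v$ and $z$ does not.}\tag{6}$$

▶ **Lemma 9.** *All locations satisfy $D(x,z)\le\max\{D(x,y),D(y,z)\}$. In particular, $D$ is a quasi-metric.*

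**Proof.** We may assume that $x,y,z$ are distinct. Let $v$, of depth $t$, be the lowest common ancestor of the homes of $x$ and $z$. Since $D(x,z)\le\Lambda^{-2t}$, we may assume that $D(x,y)$ and $D(y,z)$ are both less than $\Lambda^{-2t}$.

By (6), $y$ lies in $T_v$. Its home is not $v$, since then $D(y,z)=\Lambda^{-2t}$. So $y$ lies in some $T_{vi}$. Then $x$ lies in $T_{vi}$ as well, since otherwise $D(x,y)=\Lambda^{-2t}$. By the choice of $v$, the location $z$ does not lie in $T_{vi}$. Hence $(y,z)$ is a shortcut to a guest of $v$. Then so is $(x,z)$, and $D(x,z)=D(y,z)$. ◀

▶ **Lemma 10.** *There is a clustering with $k$ clusters and cost at most $2W\tau^h$.*

**Proof.** Let $I$ index a cover of size $\tau$. Call a node *active* if all its letters belong to $I$; in particular, the root is active. Form one cluster for each anchor. If $v$ is not active, put its guests with $a_v$. If $v$ is active, put each $g_{v,e}$ with an anchor $a_{vi}$ such that $i\in I$ and $e\in S_i$.

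In the cluster of an inactive non-leaf node of depth $t$, all distances are at most $\Lambda^{-2t}$. So the clients of each location pay at most $1$ in total. The cluster of an inactive leaf costs nothing.

The cluster of an active node of depth $t\ge1$ consists of its anchor and some guests of its parent. Each of these guests pays $\Lambda^{2t-2}\Lambda^{-2t+2}=1$ in total. The anchor has shortcuts of length $\Lambda^{-2t+1}$ to all of them. It therefore pays at most $1$ in total if $t<h$, and at most $W$ if $t=h$.

There are $\tau^h$ active leaves, so the cost is at most $W+W\tau^h$. ◀

▶ **Lemma 11.** *A clustering of cost less than $\Lambda$ has at least $k$ clusters. If it has exactly $k$, its cost is at least $W\tau^h$.*

**Proof.** By Claim 2, it suffices to consider clusterings that split no location.

Let $u=vi$ have depth $t$. The anchor $a_u$ holds at least $\Lambda^{2t-1}$ clients, so every $z$ in its cluster has $D(a_u,z)<\Lambda^{-2t+2}$. By the definition of $D$, this means:

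$(*)$ Every location in the cluster of $a_{vi}$ either lies in $T_{vi}$ or is a guest $g_{v,e}$ with $e\in S_i$.

If two anchors shared a cluster, each would lie in the subtree of the other, which is impossible. Thus there are at least $k$ clusters. Suppose that there are exactly $k$, so that each contains exactly one anchor.

Call the root *active*, and call another node $v$ *active* if the cluster of $a_v$ contains a guest of the parent of $v$. Let $v$ be an active non-leaf node of depth $t$, and let $g_{v,e}$ be in the cluster of $a_u$.

We claim that $v\notin T_u$. If $u$ is a proper ancestor of $v$, then $a_u$ lies outside $T_v$. If $u=v$, then $v$ is not the root, and the cluster contains a guest of its parent. In both cases $g_{v,e}$ shares its cluster with a location outside $T_v$. By (6), its clients pay at least $\Lambda^{2t}\Lambda^{-2t+1}=\Lambda$, a contradiction.

By $(*)$, therefore, $u=vi$ with $e\in S_i$, and $u$ is active. This holds for every $e\in U$, so the active children of $v$ index a cover, and there are at least $\tau$ of them. It follows that at least $\tau^h$ leaves are active. By (6), the anchor of each pays at least $W\Lambda^{2h-1}\Lambda^{-2h+1}=W$. ◀

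Taking many copies makes additional clusters useless.

▶ **Corollary 12.** *Fix $\gamma\in(0,1]$. From a set cover instance as above and an integer $h\geq 1$, one can construct in time polynomial in $n$ an instance with $n$ clients and cluster budget $K$, where*
$$\ln n=O_\gamma(h\ln N+h^2\ln m),\qquad \ln K=O_\gamma(h\ln m).$$
*Any $\alpha$-approximate solution with at most $K+K^{1-\gamma}$ clusters yields a number in $[\tau,(4\alpha)^{1/h}\tau]$.*

**Proof.** Let $R:=(2k)^{\lceil1/\gamma\rceil}$ and $\Lambda:=RWm^h$. Take $R$ copies of the construction, with distance $\Lambda$ between clients in different copies, and let $K:=Rk$. The size bounds follow from $n\le R\Lambda^{2h+1}$. Also $K^{1-\gamma}\le Rk/R^\gamma\le R/2$. By Lemma 10, the optimum is at most $2RW\tau^h$.

We claim that every clustering with at most $K+R/2$ clusters costs at least $RW\tau^h/2$. This is clear if its cost is at least $\Lambda$, because $\tau\le m$. Otherwise no cluster meets two copies, and by Lemma 11 each copy has at least $k$ clusters. So at least $R/2$ copies have exactly $k$ clusters, and each of these costs at least $W\tau^h$.

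If the given solution costs $z$, then $\tau^h\le 2z/(RW)\le4\alpha\tau^h$. Take $h$-th roots. ◀

### 4.1 Set cover with few sets

To match Theorem 1, we need set cover instances whose gap is polynomial in $m$. We can afford a subexponential universe.

A *label cover* instance consists of a bipartite graph $(A,B,E)$, alphabets $\Sigma_A$ and $\Sigma_B$, and a possibly partial map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling satisfies $e=(a,b)$ if $\pi_e$ maps the label of $a$ to the label of $b$.

We use the theorem of Moshkovitz and Raz [16] in the following form. Let $\eta>0$ be a sufficiently small constant. A 3SAT formula of size $s$ can be transformed into a label cover instance with
$$|E|\le s^{1+o(1)}\operatorname{poly}(1/\epsilon),\qquad \log|\Sigma_A|\le\operatorname{poly}(1/\epsilon),\qquad|\Sigma_B|\le\operatorname{poly}(1/\epsilon),$$
where $\epsilon=s^{-\eta}$ and the polynomials do not depend on $\eta$. The time is polynomial in $s$ and in the sizes of the graph and the alphabets. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\epsilon$ fraction of them.

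▶ **Lemma 13.** *There is an absolute constant $c_0$ such that the following holds for every sufficiently small $\eta>0$ and all large $s$. A 3SAT formula of size $s$ can be transformed, in time $\exp(O(s^{c_0\eta}))$, into an integer $q\geq 1$ and a set cover instance with $m\le s^{c_0}$ and $\ln N\le s^{c_0\eta}$. If the formula is satisfiable, then $\tau\le q$. Otherwise $\tau\ge qs^\eta/16$, where $\tau=\infty$ if no cover exists.*

**Proof.** Start from the label cover instance above. Put $q:=|E|$ and $\ell:=\max\{1,\lceil\log_2|\Sigma_A|\rceil\}$. An *element* is a sequence $(e_i,f_i,J_i)_{i=1}^{\ell}$ such that:

- the edges $e_1,\dots,e_\ell$, not necessarily distinct, have a common endpoint in $A$;
- $f_i$ is an edge with the same endpoint in $B$ as $e_i$;
- $J_i\subseteq\Sigma_B$, and no $\sigma\in\Sigma_A$ satisfies $\pi_{e_i}(\sigma)\in J_i$ for all $i$.

Elements exist, since we may take $J_1=\emptyset$. There is one *set* for each pair $(f,\xi)\in E\times\Sigma_B$. It contains an element if $f=f_i$ and $\xi\notin J_i$ for some $i$. We have $m=|E||\Sigma_B|$ and $N\le(|E|^22^{|\Sigma_B|})^\ell$, which gives the bounds on size and time.

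*Completeness.* Given a labeling that satisfies all edges, choose for each edge $f$ the set $(f,\xi)$, where $\xi$ is the label of its endpoint in $B$. Consider an element, and let $\sigma$ be the label of the common endpoint of its edges $e_i$. For some $i$ we have $\pi_{e_i}(\sigma)\notin J_i$. The set $(f_i,\pi_{e_i}(\sigma))$ was chosen, and it contains the element. Hence $\tau\le q$.

*Soundness.* Suppose that the formula is unsatisfiable, and take a cover of size $gq$. For an edge $f$, let $J(f)$ consist of the labels $\xi$ with $(f,\xi)$ in the cover. For each non-isolated $b\in B$, let $f_b$ be an incident edge minimizing $|J(f_b)|$, and put $J(b):=J(f_b)$. Then
$$\sum_{(a,b)\in E}|J(b)|\le\sum_{f\in E}|J(f)|=g|E|.\tag{7}$$

Fix a non-isolated $a\in A$. For any edges $e_i=(a,b_i)$, $1\le i\le \ell$, the sequence $(e_i,f_{b_i},J(b_i))_i$ cannot be an element, because no set of the cover would contain it. So some $\sigma$ has $\pi_{e_i}(\sigma)\in J(b_i)$ for all $i$.

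Let $\varphi_\sigma$ be the fraction of edges $e=(a,b)$ at $a$ with $\pi_e(\sigma)\in J(b)$. A union bound over $\sigma$, for independent uniform edges $e_1,\dots,e_\ell$ at $a$, gives $\sum_\sigma\varphi_\sigma^\ell\ge1$. Hence some label $\sigma_a$ has $\varphi_{\sigma_a}\ge|\Sigma_A|^{-1/\ell}\ge1/2$.

Thus at least half of all edges $e=(a,b)$ have $\pi_e(\sigma_a)\in J(b)$. By (7), at most a quarter of all edges have $|J(b)|>4g$. Label each $a$ with $\sigma_a$. Label each $b$ with a uniform member of $J(b)$, or arbitrarily if $J(b)$ is empty. The expected fraction of satisfied edges is at least $1/(16g)$. Therefore $g\ge1/(16\epsilon)=s^\eta/16$. ◀

### 4.2 Choosing the depth

**Proof of Theorem 2.** *Part 1.* We may assume $\delta\le1$. Apply Lemma 13 with $c_0\eta\le\delta/3$, and reject the formula if no cover exists. Otherwise apply Corollary 12 with $h:=\lceil s^{\delta/3}\rceil$.

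Since $\ln N\le h$ and $\ln m=O(\ln s)$, we have $\ln n=O(h^2\ln s)$ and $\ln\ln n=O(\ln s)$. Hence there is a constant $c_1$ with
$$\max\{\ln L(n),\ \ln K\}\le c_1h\ln s.$$
Put $c:=\eta/(2c_1)$. An algorithm with ratio $L(n)^c$ or $K^c$ estimates $\tau$ within a factor $4s^{\eta/2}$. For large $s$ this is less than the gap $s^\eta/16$, so it decides the formula. The total time is $\exp(O(s^{2\delta/3}\ln s))$, contrary to the assumption.

For the other parts, let $\nu:=N+m$. We use that it is NP-hard to estimate $\tau$ within a factor $c_2\ln\nu$, for some constant $c_2>0$ [8].

*Part 2.* We may assume $\varepsilon<1/2$. Take $h:=\lceil(\ln\nu)^{1/\varepsilon}\rceil$. Then $\ln n=O(h^{2+\varepsilon})$, so the reduction takes quasi-polynomial time, and $(\ln n)^{1/2-\varepsilon}=o(h)$. The algorithm would estimate $\tau$ within a factor $1+o(1)$.

*Part 3.* Suppose the ratio is $O((\ln n)^p)$ for an integer $p\geq 1$, and take $h:=2p$. Then $n$ is polynomial in $\nu$, and the algorithm would estimate $\tau$ within a factor $O(\sqrt{\ln\nu})$. ◀

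The same construction gives an unconditional bound for the linear program.

▶ **Proposition 14.** *For infinitely many $n$, there are instances on which $\mathit{opt}$ exceeds the value of (LP) by a factor $L(n)^{\Omega(1)}$.*

**Proof.** Let $m\geq 8$ be even, $h:=m$ and $\Lambda:=Wm^h$. Let $U$ consist of the $(m/2)$-element subsets of $\{1,\dots,m\}$, and let $S_i$ consist of those containing $i$. Then $\tau=m/2+1$, and Lemma 11 gives $\mathit{opt}\ge W(m/2)^h$.

Put $z_t:=(2/m)^t$. At each anchor of depth $t$, open a *wide* facility of radius $\Lambda^{-2t+1}$ to extent $z_t$. Also open a *narrow* facility to extent $1-z_t$, with radius $\Lambda^{-2t}$, or radius $0$ at a leaf. The total opening is $k$.

The clients of an anchor use its two facilities. Their total price is at most $1$ if $t<h$, and is $Wz_h$ if $t=h$.

The clients of a guest $g_{v,e}$ at depth $t$ use the narrow facility of $v$ to extent $1-z_t$, which is zero at the root. They also use the $m/2$ wide facilities at the children $vi$ with $e\in S_i$, each to extent $z_{t+1}$. These extents sum to $1$. Every price involved is at most $2\Lambda^{-2t}$, so the location contributes at most $2$.

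The value of (LP) is therefore at most $2W+m^hWz_h\le2^{h+1}W$. The ratio is at least $\frac12(m/4)^m$, while $\ln n=O(m^2\ln m)$ gives $\ln L(n)=O(m\ln m)$. ◀

An integral solution of (LP) defines a clustering of no greater cost, by the triangle inequality. So Proposition 14 is also a lower bound on the integrality gap.

## 5 Final Thoughts and Conclusions

Dropping symmetry moves the best polynomial-time ratio for aversion $k$-clustering from a constant to $\exp(\Theta(\sqrt{\log n\log\log n}))$, provided NP is not contained in subexponential time. The upper and lower bounds have the same source: one set cover problem is solved at each of about $\sqrt{\log n/\log\log n}$ scales, and the losses multiply.

We have not determined the constant in the exponent. We also do not know whether the tight bound follows from the weaker assumption in part 2 of Theorem 2, or whether the dependence on $\varepsilon$ in Theorem 3 can be improved for fixed $\varepsilon$.
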